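# Boundary Control of the Kuramoto–Sivashinsky Equation Under Minimal Data Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which intermittent measurements allow the nonlinear Kuramoto–Sivashinsky equation, with a constant destabilizing coefficient of any size, to be globally stabilized in $L^2$ from the boundary. The state is measured on an arbitrary measurable subset of space-time, and no actuator is placed inside the domain. The inputs are the two boundary values. For an explicit discrete set of coefficients these are shown not to suffice, and one boundary slope is added. Fix a decay rate faster than that of the uncontrolled equation. Global exponential stability at this rate is achievable if and only if every time window of some fixed length contains a part of the sensing set of positive measure. Exponential input-to-state stability, with respect to sensor noise and in-domain perturbations, is achievable if and only if these measures are bounded away from zero. The closed loops are well posed for every $L^2$ initial condition. Finally, for a known coefficient and without noise or perturbations, we compute the infimal bit rate that permits global exponential decay at a prescribed rate.

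## 1. Introduction

A feedback law for a partial differential equation can use only what its sensors deliver. Sensors cover part of the domain, may move or be switched off, and often share a digital channel. It is therefore natural to ask where and how often the state must be measured, and how many bits must reach the actuators.

Several answers are known for other classes of systems. Linear parabolic equations with analytic coefficients are observable from space-time sets of positive measure [1], and the stabilizing sets of some linear parabolic equations on $\mathbb R^n$ are characterized in [2]. In finite dimension, minimal bit rates are obtained in [3] for local nonlinear stabilization and in [4] for exponential stabilization of linear systems.

For the nonlinear Kuramoto–Sivashinsky equation, global boundary stabilization is proved in [5] when the destabilizing coefficient is small. Large coefficients are treated locally, by boundary state feedback in [6, 7], boundary output feedback in [8], and in-domain output feedback in [9]. The work closest to ours is that of Maghenem, Prieur, and Witrant [10], where two sub-domains covering the whole interval are measured in periodic alternation. Their Theorem 1 gives global exponential stability using feedback at both ends and an interior actuator that holds the state and its slope at zero. Belhadjoudja, Maghenem, Witrant, and Prieur [11] extend this to unknown space-dependent coefficients, perturbations, and variable dwell times. They keep the interior actuator and the full coverage. Both works derive their estimates along the solutions of a discontinuous closed loop, whose well-posedness is a known difficulty; see [11, Remark 1] and Remark 2 below.

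In this paper, the coefficient is constant, the interior actuator is removed, and the sensing schedule is replaced by necessary and sufficient conditions. We use the two boundary values as inputs, together with one slope at critical coefficients. Theorem 1 characterizes the sensing sets that allow any decay rate beyond the uncontrolled one, both with exact and with noisy data. In particular, one sensor on an arbitrarily short interval, periodically active for an arbitrarily small fraction of the time, is enough. Existence and uniqueness of closed-loop solutions are part of the result. Theorem 2 gives the infimal bit rate for the known, unperturbed equation with noise-free sensors. We know of no earlier result of either kind for this equation.

Section 2 states the problem and Section 3 presents the tools. Sections 4 and 5 contain the two main results. The lemmas are proved in the Appendix.

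**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(0,L)$, and $Q_\tau:=(0,L)\times(0,\tau)$. For a measurable $G\subset\mathbb R^2$, $|G|$ is its measure and $\|\cdot\|_G$ is the norm of $L^2(G)$. We set $\|v\|_{X_\tau}:=\sup_{[0,\tau]}\|v(t)\|+\|v_{xx}\|_{Q_\tau}$, and $|a|_\tau$ is the $W^{1,\infty}(0,\tau)$ norm of $a$. A function is *clamped* if it vanishes with its slope at $x=0$ and $x=L$. Class $\mathcal K$ consists of the continuous increasing functions on $[0,\infty)$ that vanish at zero. Constants $C$ may change from line to line, but never depend on the initial condition or the disturbances.

## 2. Problem Formulation

Given $L>0$ and $\lambda\ge0$, consider
$$\Sigma:\qquad u_t+uu_x+\lambda u_{xx}+u_{xxxx}=f,\qquad x\in(0,L),$$
where $f\in L^2_{\rm loc}([0,\infty);L^2)$ is an unknown perturbation.

Let $\mathcal A:=\partial_x^4+\lambda\partial_x^2$. On $H^4\cap H_0^2$, this operator is self-adjoint, with eigenvalues $\delta_1\le\delta_2\le\cdots\to\infty$ and orthonormal eigenfunctions $\phi_j$. We set $S(t):=e^{-t\mathcal A}$ and $\omega:=\lambda^2/4$. Recall that $\delta_1>0$ exactly when $\lambda L^2<4\pi^2$ [5].

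### 2.1 Intermittent Sensing

Let $E\subset(0,L)\times[0,\infty)$ be measurable. The controller receives
$$y=u+n\quad\text{a.e. on }E,$$
where the noise $n$ is square integrable on bounded time intervals and is extended by zero outside $E$. The sensing pattern during $[s,s+T]$ is
$$E_T(s):=\{(x,t)\in Q_T:(x,s+t)\in E\}.$$

**Definition 1.** The set $E$ has *bounded gaps* if there is $T>0$ such that $|E_T(s)|>0$ for all $s\ge0$. It is *thick* if there are $T,m>0$ such that $|E_T(s)|\ge m$ for all $s\ge0$.

Since $T$ can be increased, we always take $T\ge1$.

**Remark 1.** The schedules of [10, 11] are thick, because one of the intervals $(0,Y)$ and $(Y,L)$ is measured at each instant. Thick sets may also leave most of the domain unmeasured forever, or have empty interior. The set $(0,Y)\times\bigcup_{k\ge0}[k,k+2^{-k}]$ has bounded gaps but is not thick.

### 2.2 Boundary Control

The boundary conditions are
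$$u(0,t)=a_1(t),\quad u(L,t)=a_2(t),\quad u_x(0,t)=a_3(t),\quad u_x(L,t)=0,\tag{1}$$
where the input $a=(a_1,a_2,a_3)$ is locally Lipschitz. In the *two-input configuration*, $a_3\equiv0$. This is the actuation of [10, Theorem 1] without the interior constraints. Define
$$\mathcal N:=\{\pi^2(j^2+k^2):\ j,k\in\mathbb Z,\ 0\le j<k,\ k-j\text{ even}\}.$$

**Assumption 1.** Either $\lambda L^2\notin\mathcal N$, or the third input $a_3$ is available.

We use $a_3$ only when $\lambda L^2\in\mathcal N$. With $\mathbf e:=(1,1,0)$, each constant $U\in\mathbb R$ is an equilibrium for $a=U\mathbf e$ and $f=0$.

**Definition 2.** A *solution* on $[t_0,t_1]$ is a function in $C([t_0,t_1];L^2)\cap L^2(t_0,t_1;H^2)$ that satisfies $\Sigma$ in distributions and (1) for almost every $t$.

A *controller* assigns an input to each starting time $t_0\ge0$ and each data signal $y$. It must be causal: the input on $[t_0,t]$ depends only on the data received during $[t_0,t]$. It may have memory, which is initialized at $t_0$.

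**Definition 3.** A controller achieves *exponential input-to-state stability (ISS) at rate $\gamma>0$* if there is $\kappa>0$ with the following property. For all $t_0\ge0$, $u_0\in L^2$, $f$, and $n$, the closed loop with $u(t_0)=u_0$ has exactly one solution on each interval $[t_0,t]$, and
$$\|u(t)\|\le\kappa e^{-\gamma(t-t_0)}\|u_0\|+\kappa\Big(\int_{t_0}^te^{-2\gamma(t-s)}\big(\|f(s)\|^2+\|n(s)\|^2\big)ds\Big)^{1/2}.\tag{2}$$
It achieves *global exponential stability (GES) at rate $\gamma$* if the same holds for $f=0$ and $n=0$.

If $0<\gamma\le\delta_1$, the zero input achieves GES by the energy identity. The case of interest is thus $\gamma>\delta_1$, which includes every $\gamma>0$ when $\lambda L^2\ge4\pi^2$.

**Remark 2.** Existence of solutions is a real constraint. The feedback in [10] forces the norm of $u$ in $L^2(0,Y)$ to decrease during the first sensing interval. Suppose that $\lambda Y^2>4\pi^2$, and choose $u_0\in C_c^\infty(0,Y)$ with $\lambda\|u_0'\|^2>\|u_0''\|^2$. Whatever its boundary values, an unperturbed $L^2$-continuous solution issued from $u_0$ satisfies
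$$\tfrac{d}{dt}\langle u,u_0\rangle\big|_{t=0}=\lambda\|u_0'\|^2-\|u_0''\|^2>0.$$
By the Cauchy–Schwarz inequality, its norm in $L^2(0,Y)$ initially exceeds $\|u_0\|$. Hence no such solution has the prescribed decrease, and a design valid for all initial conditions must allow this norm to grow for a while.

## 3. General Approach

Our controllers alternate between measuring and acting. If the data are small, they estimate the state and apply a linear correction. Otherwise, they apply a fixed *reset* input that needs no knowledge of the state.

We start with energy estimates. Let $\Sigma_U$ denote the linear equation $w_t+\mathcal Aw+Uw_x=0$ with boundary conditions (1).

**Lemma 1.**

(a) For each input, each $f$, and each $u(0)\in L^2$, $\Sigma$ has a unique global solution. If $|U|+|a|_\tau\le A$, then
$$\|u-U\|_{X_\tau}\le C(\tau,A)\big(\|u(0)-U\|+|a-U\mathbf e|_\tau+\|f\|_{Q_\tau}\big).$$

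(b) Solutions $u,\bar u$ with the same input and with perturbations $f,\bar f$ satisfy
$$\|u(t)-\bar u(t)\|\le e^{\omega t+\frac12\int_0^t\|\bar u_x\|_{L^\infty}ds}\Big(\|u(0)-\bar u(0)\|+\int_0^t\|f-\bar f\|\,ds\Big).$$

(c) A clamped solution of $v_t+\mathcal Av+Uv_x=g+F_x$ satisfies
$$\|v\|_{X_\tau}\le C(\tau)\big(\|v(0)\|+\|g\|_{Q_\tau}+\|F\|_{L^2(0,\tau;L^1)}\big).$$

Taking $\bar u\equiv U$ in (b) gives
$$\|u(t)-U\|\le e^{\omega t}\Big(\|u(0)-U\|+\int_0^t\|f\|\,ds\Big)\quad\text{when }a\equiv U\mathbf e.\tag{3}$$
Likewise, $\|S(t)\|\le e^{\omega t}$. If $w$ solves $\Sigma_0$ with the same input and initial condition as $u$, then (a) and (c), with $F=-u^2/2$, give
$$\|u-w\|_{X_\tau}\le C(\tau,A)\Big[\big(\|u(0)\|+|a|_\tau+\|f\|_{Q_\tau}\big)^2+\|f\|_{Q_\tau}\Big].\tag{4}$$

The next lemma shows that a large constant boundary value attracts all unperturbed solutions. Its proof extracts a quartic term from the convection, an idea used by Giacomelli and Otto [12] for the periodic equation. Here we also have to track the dependence on the boundary value.

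**Lemma 2.** There is $C$, depending only on $(L,\lambda)$, such that every solution with $a\equiv U\mathbf e$ satisfies
$$\|u(1)\|\le C\big(\|u(0)\|+\|f\|_{Q_1}\big)^{3/4}+C\|f\|_{Q_1}\qquad\text{if }U=0,\tag{5}$$
$$\|u(1)-U\|\le CU^{-1/6}\|u(0)-U\|+C\|f\|_{Q_1}\qquad\text{if }U\ge1.\tag{6}$$

Near an equilibrium, we act on finitely many modes.

**Lemma 3.** Let Assumption 1 hold.

(a) For all $U\in\mathbb R$ and $\nu>0$, there is a bounded linear map $K$ from $L^2$ to the Lipschitz inputs supported in $(0,1)$ such that the solution of $\Sigma_U$ with initial condition $z$ and input $Kz$ satisfies $\|w(t)\|\le Ce^{-\nu t}\|z\|$ for all $t\ge0$.

(b) For all $\gamma,\varepsilon>0$, there are such a map $K$, an integer $\tau\ge1$, and $r>0$ with the following property. If $\|z\|\le r$, the unperturbed solution $\bar u$ of $\Sigma$ with initial condition $z$ and input $Kz$ satisfies $\|\bar u(\tau)\|\le\varepsilon e^{-\gamma\tau}\|z\|$.

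The reset raises the boundary values, waits until the initial condition is almost forgotten, and then descends along the constant equilibria. The excursion is in the spirit of Coron's return method [13]. Moving along a path of equilibria is an idea of Coron and Trélat [14].

**Lemma 4.** Let Assumption 1 hold and let $\gamma,\varepsilon>0$. There are arbitrarily large times $\Theta$, each with a Lipschitz input $a^\star$ on $[0,\Theta]$ vanishing at both ends, such that every solution driven by $a^\star$ satisfies
$$\|u(\Theta)\|\le\varepsilon e^{-\gamma\Theta}\big(1+\|u(0)\|\big)+C\|f\|_{Q_\Theta}.\tag{7}$$

We now turn to the measurements. The following inequality is a nonlinear counterpart of the weak observability inequalities in [15]. It holds for states of any size, uniformly over sensing sets of given measure.

**Lemma 5.** Given $T\ge1$ and $m,\eta>0$, there is $C$ such that, for every measurable $G\subset Q_T$ with $|G|\ge m$, every solution with zero input satisfies
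$$\|u(T)\|\le\eta\|u(0)\|+C\big(\|u\|_G+\|f\|_{Q_T}\big).\tag{8}$$
The same inequality, with $f=0$, holds for $u(t)=S(t)z$, $z\in L^2$.

**Lemma 6.** Let $T\ge1$, let $u$ be a solution with zero input on $[0,T]$, and let $y=u+n$ on a measurable set $G\subset Q_T$.

(a) If $|G|>0$, $f=0$, and $n=0$, then $(G,y)$ determines $u$, even if $\lambda$ is unknown. It also determines $\lambda$, unless $u\equiv0$.

(b) Given $m,\eta>0$, there are $\alpha,\sigma,C>0$, depending only on $(L,\lambda,T,m,\eta)$, such that the linear estimate
$$\hat u:=S(T)\hat z,\qquad\hat z:=\arg\min_{z\in L^2}\big(\|y-S(\cdot)z\|_G^2+\alpha^2\|z\|^2\big),$$
satisfies, whenever $|G|\ge m$ and $\|y\|_G\le\sigma$,
$$\|\hat u-u(T)\|\le\eta\|u(0)\|+C\big(\|f\|_{Q_T}+\|n\|_G\big).\tag{9}$$

In case (a) we set $\hat u:=u(T)$ and $\sigma:=1$, so that (9) holds in both cases.

## 4. Main Result 1: The Sensing Sets That Allow Stabilization

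### 4.1 Control Design

Let Assumption 1 hold and let $T$ be as in Definition 1. Given $\gamma>0$, put $\gamma_1:=\gamma+1$ and $c_0:=e^{\omega T}$. The parameters are chosen in the following order.

First, Lemma 3(b) gives $K,\tau,r$ such that, for $\|z\|\le r$,
$$\|\bar u(\tau)\|\le\frac{q}{4c_0}\|z\|,\qquad q:=e^{-\gamma_1(T+\tau)}.\tag{10}$$
These solutions $\bar u$ are bounded in $X_\tau$. By Lemma 1(b), there is therefore $C_\tau\ge1$ such that every solution with the same input satisfies
$$\|u(\tau)-\bar u(\tau)\|\le C_\tau\big(\|u(0)-\bar u(0)\|+\|f\|_{Q_\tau}\big).\tag{11}$$

Second, take $\hat u$ and $\sigma$ from Lemma 6 with $\eta:=q/(2C_\tau)$. We use part (a) to obtain GES and part (b) to obtain ISS.

Third, take $(a^\star,\Theta)$ from Lemma 4 with rate $\gamma_1$ and with $\varepsilon$ as fixed after (14) below.

The controller runs in cycles starting at times $t_0<t_1<\cdots$.

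- On $[t_k,t_k+T]$, it applies $a=0$, records $y$ on $G=E_T(t_k)$, and computes $\hat u$.
- If $\|y\|_G\le\sigma$ and $\|\hat u\|\le r$, it then applies $K\hat u$ for a duration $\tau$.
- Otherwise, it applies $a^\star$ for a duration $\Theta$.

### 4.2 $L^2$ Exponential Stability

**Theorem 1.** Consider $\Sigma$ under (1), with two or three inputs and a measurable sensing set $E$. Let $\gamma>\max\{0,\delta_1\}$.

(i) Some controller achieves GES at rate $\gamma$ if and only if Assumption 1 holds and $E$ has bounded gaps.

(ii) Some controller achieves exponential ISS at rate $\gamma$ if and only if Assumption 1 holds and $E$ is thick.

When these conditions hold, the controller of Section 4.1 works, and its inputs are bounded independently of $(u_0,f,n)$. The only advance information it needs about $E$ is $T$ in case (i), and $(T,m)$ in case (ii). In case (i), it does not need to know $\lambda$, although $\kappa$ depends on $\lambda$.

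*Proof. Sufficiency.* Each piece of the input is fixed by earlier data and vanishes at its endpoints. The cycles have length $T+\tau$ or $T+\Theta$. Hence Lemma 1 gives a unique global closed-loop solution. The inputs are uniformly bounded by construction.

Consider one cycle, shifted to start at time zero. Let $\rho$ and $\rho^+$ be the norms of the state at its start and end. Let $d$ be the sum of the space-time $L^2$ norms of $f$ and $n$ over the cycle. By (3) and (9),
$$\|u(T)\|\le c_0\rho+Cd,\qquad\|y\|_G\le C(\rho+d),\tag{12}$$
$$\|\hat u\|\le2c_0\rho+Cd\quad\text{if }\|y\|_G\le\sigma.\tag{13}$$

If $K\hat u$ is applied, we compare $u$ with the unperturbed solution issued from $\hat u$. From (9)–(11) and (13),
$$\rho^+\le\frac q{4c_0}\|\hat u\|+C_\tau\eta\rho+Cd\le q\rho+Cd.$$

If the reset is applied, then either $\|y\|_G>\sigma$, or $\|y\|_G\le\sigma$ and $\|\hat u\|>r$. In both cases, (12) and (13) imply
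$$1+\|u(T)\|\le C_\star(\rho+d),\tag{14}$$
where $C_\star$ does not depend on the reset. Choose $\varepsilon:=e^{-\gamma_1T}/C_\star$. Then (7) gives $\rho^+\le e^{-\gamma_1(T+\Theta)}\rho+Cd$.

By (13) and (14), the $W^{1,\infty}$ norm of the input is at most $C(\rho+d)$ in either type of cycle. Together with Lemma 1(a), this shows that cycle $k$ satisfies
$$\rho_{k+1}\le e^{-\gamma_1(t_{k+1}-t_k)}\rho_k+Cd_k,\qquad\sup_{[t_k,t_{k+1}]}\|u\|\le C(\rho_k+d_k).$$
To estimate $u(t)$, causality allows us to set $f$ and $n$ to zero after time $t$. Iterating gives
$$\|u(t)\|\le Ce^{-\gamma_1(t-t_0)}\|u_0\|+C\sum_{t_k\le t}e^{-(t-t_k)}e^{-\gamma(t-t_k)}d_k.$$
The cycle lengths are bounded above and below, so the Cauchy–Schwarz inequality yields (2).

In case (i), the first measuring phase does not involve $\lambda$. By Lemma 6(a), it reveals either that $u\equiv0$, in which case we keep $a=0$, or the value of $\lambda$, with which we run the design.

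*Necessity of the conditions on $E$.* Consider any controller achieving GES or ISS. The undisturbed solution issued from zero is zero. By causality, the input therefore vanishes as long as the data vanish.

Choose $T\ge1$ with $\kappa e^{-\gamma T}\le\frac14e^{-\delta_1T}$. Let $v$ be the unperturbed solution with zero input and $v(0)=\epsilon\phi_1$. By (4), we can fix $\epsilon>0$ such that $\|v(T)\|\ge\frac12\epsilon e^{-\delta_1T}$.

Given $t_0\ge0$, take $f=0$ and $n(x,t)=-v(x,t-t_0)$ on $E$ during $[t_0,t_0+T]$. Then $v(\cdot,t-t_0)$ produces zero data, so it is the closed-loop solution on this interval. Estimate (2) gives
$$\tfrac14\epsilon e^{-\delta_1T}\le\kappa\|v\|_{E_T(t_0)}.\tag{15}$$
If $|E_T(t_0)|=0$, then $n=0$ almost everywhere. In that case (15) follows from GES alone, and it is false. Thus GES requires bounded gaps.

Under ISS, (15) holds for every $t_0$. Since $v^2$ is one fixed integrable function on $Q_T$, absolute continuity of the integral gives $\inf_{t_0}|E_T(t_0)|>0$.

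*Necessity of Assumption 1.* Suppose that $a_3\equiv0$ and $\lambda L^2=\pi^2(j^2+k^2)\in\mathcal N$. The function
$$\phi(x):=\cos(j\pi x/L)-\cos(k\pi x/L)$$
satisfies $\phi=\phi'=\phi'''=0$ at both ends, and $\mathcal A\phi=-\mu\phi$ with $\mu=\pi^4j^2k^2/L^4\ge0$. Thus, for $f=0$ and any input,
$$\tfrac d{dt}\langle u,\phi\rangle=\mu\langle u,\phi\rangle+\tfrac12\int_0^Lu^2\phi'\,dx.$$
Under GES, we can multiply by $e^{-\mu t}$ and integrate over $[0,\infty)$ to get $|\langle u_0,\phi\rangle|\le C\|u_0\|^2$. This fails for $u_0=\epsilon\phi$ with $\epsilon$ small. ∎

**Remark 3.** An interior actuator does not eliminate critical coefficients. The last argument, applied on $(0,Y)$, rules out GES in the sense of Definition 3 for the actuation of [10] when $\lambda Y^2\in\mathcal N$.

## 5. Main Result 2: The Minimal Bit Rate

In this section, $\lambda$ is known, $f=0$, $n=0$, and $t_0=0$. A coder reads $y$ and sends bits to a decoder, which generates the input from these bits alone. Each transmission time is determined by the earlier bits, so timing carries no information. Hence a decoder that receives at most $b$ bits during $[0,t]$ can generate at most $2^{b+1}$ different inputs on that interval. Define
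$$R^\star(\gamma):=\frac1{\ln2}\sum_{j\ge1}\max\{\gamma-\delta_j,\,0\}.$$
This finite sum has the same form as the formula for finite-dimensional linear systems in [4].

### 5.1 Control Design

Let Assumption 1 hold, let $E$ have bounded gaps, and let $R>R^\star(\gamma)$. Choose $\gamma<\gamma_1<\nu$ with $R^\star(\nu)<R$. Take $K$ from Lemma 3(a), with $U=0$ and rate $\nu$.

As in the zooming quantizers of Brockett and Liberzon [16], the coder and decoder share a scale $\zeta$, initially equal to $\zeta_0\in(0,1]$. Each cycle starts with the measuring phase of Section 4.1 and continues as follows.

- Suppose that $\|y\|_G\le\sigma$ and $\|\hat u\|\le2c_0\zeta$. For each $j$ with $\delta_j\le\nu$, the coder rounds $\langle\hat u,\phi_j\rangle$ toward zero to an integer multiple $z_j$ of $\zeta e^{-(\nu-\delta_j)\tau}$, and sends these integers. The decoder forms $z:=\sum z_j\phi_j$ and applies $Kz$ for a duration $\tau$. Both replace $\zeta$ by $q\zeta$, where $q:=e^{-\gamma_1(T+\tau)}$.
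- Otherwise, the coder sends a reset symbol. The decoder applies $a^\star$, and both set $\zeta:=\zeta_0$.

We now choose the parameters. If $N_\nu$ modes are transmitted, there are at most $1+(5c_0)^{N_\nu}2^{R^\star(\nu)\tau}$ possible messages. Therefore $R\tau$ bits per cycle suffice when $\tau$ is large.

In a cycle of the first type, the solution of $\Sigma_0$ issued from $\hat u$ with input $Kz$ satisfies
$$\|w(\tau)\|\le Ce^{-\nu\tau}\|z\|+\|S(\tau)(\hat u-z)\|\le C_1e^{-\nu\tau}\zeta,$$
with $C_1$ independent of $\tau$ and $\zeta$. Indeed, each rounding error contributes at most $e^{-\nu\tau}\zeta$, and the remaining modes contribute at most $e^{-\nu\tau}\|\hat u\|$.

Fix $\tau\ge1$ large enough for the bit count and for $C_1e^{-\nu\tau}\le q/4$. Let $\bar u$ be the solution of $\Sigma$ with the same initial condition and input as $w$. Estimate (11) holds with some $C_\tau\ge1$, uniformly for $\zeta\le1$.

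Take $\hat u$ and $\sigma$ from Lemma 6 with $\eta:=q^2/(2C_\tau)$. Part (a) always applies, and the linear estimate of part (b) may be used if $E$ is thick. By (4), we can choose $\zeta_0$ so small that
$$c_0\sqrt T\,\zeta_0\le\sigma\qquad\text{and}\qquad\|\bar u(\tau)\|\le q\zeta/2\quad\text{for }\zeta\le\zeta_0.\tag{16}$$
Finally, take $a^\star$ from Lemma 4 with rate $\gamma_1$, $\varepsilon:=\zeta_0e^{-\gamma_1T}/(1+c_0)$, and $\Theta\ge\tau$.

### 5.2 $L^2$ Stability and Optimality

**Theorem 2.** Let $\lambda$ be known, $f=0$, $n=0$, and $\gamma>0$.

(i) Let Assumption 1 hold and let $E$ have bounded gaps. For each $R>R^\star(\gamma)$, the scheme of Section 5.1 sends at most $Rt+C$ bits during $[0,t]$. Its closed loop is well posed, and there are $\kappa>0$ and $\theta\in(0,1)$ such that
$$\|u(t)\|\le\kappa e^{-\gamma t}\big(\|u_0\|+\|u_0\|^\theta\big)\qquad\text{for all }u_0\in L^2,\ t\ge0.\tag{17}$$

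(ii) Suppose that an input is assigned in any way to each $u_0\in L^2$ so that $\|u(t)\|\le e^{-\gamma t}\chi(\|u_0\|)$, for some $\chi\in\mathcal K$. Then there is $c>0$ such that, for each integer $k\ge1$, these inputs have at least $c\,2^{kR^\star(\gamma)}$ distinct restrictions to $[0,k]$. In particular, no bit rate below $R^\star(\gamma)$ suffices, even if the coder knows the whole state.

*Proof of (i).* Well-posedness follows as in Theorem 1. The bit count holds because each cycle lasts at least $\tau$. Let $\xi:=\rho/\zeta$ at the start of a cycle, and let $\xi^+$ be its value at the start of the next one.

In a cycle of the first type, (9), (11), and (16) give $\rho^+\le q\zeta/2+q^2\rho/2$. Hence $\xi^+\le\max\{1,q\xi\}$. If $\xi\le1$, then (3), (9), and (16) show that the cycle is of this type.

In a reset cycle, we therefore have $\xi>1$. Since also $\rho\le\xi$, (7) gives
$$\xi^+\le\varepsilon e^{-\gamma_1\Theta}(1+c_0\rho)/\zeta_0\le e^{-\gamma_1(T+\Theta)}\xi.$$
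In all cases,
$$\xi_{k+1}\le\max\{1,\ e^{-\gamma_1(t_{k+1}-t_k)}\xi_k\}.$$

Let $k^*$ be the first index with $\xi_k\le1$. For $k<k^*$, we have $1<\xi_k\le e^{-\gamma_1t_k}\xi_0$. So $k^*$ is finite and $e^{\gamma_1t_{k^*}}\le C(1+\|u_0\|)$. During these cycles, Lemma 1(a) gives $\|u\|\le C(1+\rho_k)\le C\xi_k$.

For $k\ge k^*$ there is no reset, and $\rho_k\le\zeta_0e^{-\gamma_1(t_k-t_{k^*})}$. Moreover, $\|z\|\le\|\hat u\|\le2c_0\rho_k$, so $\|u\|\le C\rho_k$ during the cycle. Altogether,
$$\|u(t)\|\le C(1+\|u_0\|)e^{-\gamma_1t}.\tag{18}$$
This proves (17) when $\|u_0\|\ge\zeta_0$.

If $\|u_0\|<\zeta_0$, then $k^*=0$ and $\rho_{k+1}\le C\rho_k$. Hence $\|u(t)\|\le Ce^{c_1t}\|u_0\|$ for some $c_1>0$. Raise this bound to the power $\theta:=(\gamma_1-\gamma)/(\gamma_1+c_1)$, raise (18) to the power $1-\theta$, and multiply. The result is (17).

*Proof of (ii).* We combine the volume argument of [3, 4] with an invariant cone, as in the theory of inertial manifolds. Let $N$ be the number of eigenvalues $\delta_j<\gamma$. We may assume $N\ge1$. Let $P$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_N$, and let $P^\perp:=I-P$.

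Let $B$ be the ball of radius $r$ about zero in the range of $P$, and put $\epsilon:=\chi(r)$. We take $r$ small, independently of $k$. Fix an input $a$ on $[0,k]$, and let $B_a\subset B$ consist of the initial conditions whose assigned input equals $a$ on that interval.

For two solutions issued from $B_a$, the difference $v=u-\tilde u$ is clamped on $[0,k]$ and satisfies
$$v_t+\mathcal Av=-(bv)_x,\qquad b:=\tfrac12(u+\tilde u),\qquad\|bv\|_{L^1}\le\epsilon e^{-\gamma t}\|v\|.$$
For $\epsilon$ small, Lemma 1(c) first gives $\sup_{[i,i+1]}\|v\|\le C\|v(i)\|$, and then
$$\|v(i+1)-S(1)v(i)\|\le C\epsilon e^{-\gamma i}\|v(i)\|,\qquad0\le i<k.\tag{19}$$
If $\|P^\perp v(i)\|\le\|Pv(i)\|$, it follows that
$$\|P^\perp v(i+1)\|\le(e^{-\delta_{N+1}}+C\epsilon)\|Pv(i)\|,\qquad\|Pv(i+1)\|\ge(e^{-\delta_N}-C\epsilon)\|Pv(i)\|.$$
Since $\delta_N<\delta_{N+1}$ and $P^\perp v(0)=0$, we obtain $\|P^\perp v(i)\|\le\|Pv(i)\|$ for all $i\le k$, provided $\epsilon$ is small.

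Let $\Lambda$ be the inverse of $S(1)$ on the range of $P$. Then (19) yields
$$\|\Lambda Pv(i+1)\|\ge(1-C\epsilon e^{-\gamma i})\|Pv(i)\|,$$
where we may assume $C\epsilon\le\frac12$. Put $D_i:=\{Pu(i):u_0\in B_a\}$. The map $\Lambda Pu(i+1)\mapsto Pu(i)$ is therefore well defined from $\Lambda D_{i+1}$ onto $D_i$, with Lipschitz constant at most $(1-C\epsilon e^{-\gamma i})^{-1}$.

The product of these constants is bounded independently of $k$, and $D_k$ lies in a ball of radius $\epsilon e^{-\gamma k}$. In terms of $N$-dimensional outer Lebesgue measure,
$$\operatorname{vol}(B_a)\le C(\det\Lambda)^k\operatorname{vol}(D_k)\le Ce^{-k\sum_{j\le N}(\gamma-\delta_j)}=C\,2^{-kR^\star(\gamma)}.$$
The sets $B_a$ cover $B$, which proves the claim. ∎

## 6. Conclusion and Future Work

For a constant destabilizing coefficient and under Assumption 1, we identified the data needed to stabilize the Kuramoto–Sivashinsky equation globally at a rate $\gamma>\max\{0,\delta_1\}$. Exact measurements must have bounded gaps, and noisy measurements must come from a thick set. For the known, undisturbed equation, the infimal bit rate is $R^\star(\gamma)$, whichever sensing set with bounded gaps is used.

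Some of our constants come from compactness arguments, and explicit bounds would be useful. The exact reconstruction in Lemma 6(a) rests on analytic continuation and is not robust. Our noise-tolerant design avoids it but needs the value of $\lambda$. Extending that design to the unknown space-dependent coefficients of [11] remains to be done.

## References

[1] L. Escauriaza, S. Montaner, and C. Zhang, "Observations from measurable sets and applications," arXiv:1406.2435.

[2] S. Huang, G. Wang, and M. Wang, "Characterizations of stabilizable sets for some parabolic equations in $\mathbb R^n$," arXiv:2006.10446.

[3] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[4] F. Colonius, "Minimal bit rates and entropy for exponential stabilization," *SIAM J. Control Optim.*, vol. 50, 2012.

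[5] W.-J. Liu and M. Krstić, "Stability enhancement by boundary control in the Kuramoto–Sivashinsky equation," *Nonlinear Anal.*, vol. 43, 2001.

[6] J.-M. Coron and Q. Lü, "Fredholm transform and local rapid stabilization for a Kuramoto–Sivashinsky equation," *J. Differential Equations*, vol. 259, 2015.

[7] L. Bhan, M. Krstic, and Y. Shi, "Rapid Fredholm stabilization of the Kuramoto–Sivashinsky equation with unrestricted, spatially-varying anti-diffusion," arXiv:2610.08764.

[8] H. Lhachemi, "Local output feedback stabilization of a nonlinear Kuramoto–Sivashinsky equation," arXiv:2112.07568.

[9] L. Chen, Z.-J. Han, and K. Liu, "Quantitative rapid observer-based feedback stabilization of the Kuramoto–Sivashinsky equation over general domain," arXiv:2612.07375.

[10] M. Maghenem, C. Prieur, and E. Witrant, "Boundary control of the Kuramoto–Sivashinsky equation under intermittent data availability: with proofs," arXiv:2204.02117.

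[11] M. C. Belhadjoudja, M. Maghenem, E. Witrant, and C. Prieur, "Adaptive boundary control of the Kuramoto–Sivashinsky equation under intermittent sensing," arXiv:2403.18055.

[12] L. Giacomelli and F. Otto, "New bounds for the Kuramoto–Sivashinsky equation," *Comm. Pure Appl. Math.*, vol. 58, 2005.

[13] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.

[14] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control Optim.*, vol. 43, 2004.

[15] E. Trélat, G. Wang, and Y. Xu, "Characterization by observability inequalities of controllability and stabilization properties," *Pure Appl. Anal.*, vol. 2, 2020.

[16] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[17] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.

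[18] L. Rosier, "Exact boundary controllability for the Korteweg–de Vries equation on a bounded domain," *ESAIM Control Optim. Calc. Var.*, vol. 2, 1997.

## Appendix

### A.1 Intermediate Results

We repeatedly use the following facts for $v\in H^2_0$:
$$\|v\|+\|v_x\|_{L^\infty}\le C\|v_{xx}\|,\qquad\lambda\|v_x\|^2\le\lambda\|v\|\,\|v_{xx}\|\le\|v_{xx}\|^2+\omega\|v\|^2.\tag{20}$$

**Lemma 7.** Let $\beta\ge0$. Every clamped solution of $v_t+\mathcal Av+\beta vv_x=0$ on $[0,T]$ is real analytic in $Q_T$.

*Proof.* We use the following result [17, Section 3.4]. For an autonomous semilinear equation with a sectorial operator on $X$ and an analytic nonlinearity $X^\alpha\to X$, $0\le\alpha<1$, solutions starting in $X^\alpha$ are analytic in positive time with values in $X^\alpha$.

Here $X=L^2$, $X^{1/2}=H_0^2$, and the nonlinearity is a bounded quadratic map. We have $v(s)\in H_0^2$ for almost every $s$. The strong solution issued from $v(s)$ does not blow up, because multiplication by $v_{xxxx}$ gives $\frac d{dt}\|v_{xx}\|^2\le C(1+\|v\|^2)\|v_{xx}\|^2$. By uniqueness it equals $v$. Thus $v$ is analytic in $t\in(0,T)$ with values in $H^2_0$, and then in $H^4$ by the equation.

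Fix $(x_*,t_*)\in Q_T$. The function $t\mapsto v(t)\in H^4$ extends holomorphically near $t_*$, and the extension still solves the equation. The Cauchy–Kovalevskaya theorem, applied to $v_{xxxx}=-v_t-\lambda v_{xx}-\beta vv_x$, gives a holomorphic solution $\tilde v$ near $(x_*,t_*)$ with the same four Cauchy data on $x=x_*$.

Let $W$ consist of $v-\tilde v$ and its first three $x$-derivatives. For real $x$ near $x_*$ and complex $t$ with $|t-t_*|\le2r$, where $r$ is small, we have
$$W_x=B_1W_t+B_0W,\qquad W(x_*,\cdot)=0,$$
with bounded matrices $B_0,B_1$. Put $g(x,s):=\max_{|t-t_*|\le s}|W(x,t)|$. Cauchy's estimate gives
$$g(x,s)\le\frac C{s'-s}\Big|\int_{x_*}^xg(\xi,s')\,d\xi\Big|,\qquad r\le s<s'\le2r.$$
Iterating $k$ times with increments $r/k$ yields
$$g(x,r)\le\frac{(Ck|x-x_*|/r)^k}{k!}\sup g.$$
This tends to zero when $Ce|x-x_*|<r$. Hence $v=\tilde v$ near $(x_*,t_*)$. ∎

The proof of the next lemma adapts Rosier's argument for the Korteweg–de Vries equation [18].

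**Lemma 8.** Let $U\in\mathbb R$ and $\mu\in\mathbb C$. Suppose that a nonzero clamped function $\phi$ satisfies $\mathcal A\phi-U\phi'=\mu\phi$ and $\phi'''(0)=\phi'''(L)=0$. Then $\phi''(0)\ne0$, $U=0$, and $\lambda L^2\in\mathcal N$.

*Proof.* Uniqueness for the differential equation shows that $\phi''(0)$ and $\phi''(L)$ are nonzero. Integration by parts gives, for all $s\in\mathbb C$,
$$(s^4+\lambda s^2-Us-\mu)\int_0^Le^{-sx}\phi\,dx=s\big(\phi''(0)-\phi''(L)e^{-sL}\big).$$
Let $p$ be the quartic on the left if $\mu\ne0$, and let $p=s^3+\lambda s-U$ if $\mu=0$. The roots of $p$, counted with multiplicity, are zeros of $\phi''(0)-\phi''(L)e^{-sL}$. They are therefore simple, and their differences lie in $\frac{2\pi i}L\mathbb Z$.

Their sum is zero, so they are all purely imaginary. Their third elementary symmetric function is then purely imaginary. It also equals $U$, so $U=0$.

The set of roots is now $\{\pm i\xi_1,\pm i\xi_2\}$, with $0\le\xi_1<\xi_2$ and $\lambda=\xi_1^2+\xi_2^2$. Since $2\xi_1$ and $\xi_2-\xi_1$ lie in $\frac{2\pi}L\mathbb Z$, we get $\lambda L^2\in\mathcal N$. ∎

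### A.2 Proof of Lemma 1

Let $\ell(\cdot,t)$ be the cubic polynomial satisfying (1) with $a-U\mathbf e$ in place of $a$. Then $z:=u-U-\ell$ is clamped and
$$z_t+\mathcal Az+(U+z)z_x+(\ell z)_x=f-\ell_t-\lambda\ell_{xx}-(U+\ell)\ell_x=:g.$$
Here $\|g\|_{Q_\tau}\le\|f\|_{Q_\tau}+C(\tau,A)|a-U\mathbf e|_\tau$. Testing with $z$ gives
$$\tfrac12\tfrac d{dt}\|z\|^2+\|z_{xx}\|^2=\lambda\|z_x\|^2-\tfrac12\int_0^L\ell_xz^2\,dx+\langle g,z\rangle.$$
By (20) and the inequalities of Young and Gronwall, the bound in (a) follows.

The same bound holds for Galerkin approximations in the basis $(\phi_j)$, whose time derivatives are bounded in $L^2(0,\tau;H^{-2})$. The Aubin–Lions lemma gives a solution. For every solution, $z\in L^2(0,\tau;H_0^2)$ and $z_t\in L^2(0,\tau;H^{-2})$, which justifies both continuity in $L^2$ and the energy identity.

For (b), the clamped difference $v=u-\bar u$ solves $v_t+\mathcal Av+vv_x+(\bar uv)_x=f-\bar f$. Hence
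$$\tfrac12\tfrac d{dt}\|v\|^2\le\big(\omega+\tfrac12\|\bar u_x\|_{L^\infty}\big)\|v\|^2+\|f-\bar f\|\,\|v\|.$$
This proves (b) and uniqueness. For (c), test with $v$ and use $|\int Fv_x|\le C\|F\|_{L^1}\|v_{xx}\|$. ∎

### A.3 Proof of Lemma 2

Let $U\ge0$, $z:=u-U$, and $M:=\|z(0)\|+\|f\|_{Q_1}$. All constants in this proof are independent of $U$. The function $z$ is clamped and satisfies
$$z_t+F_x=f,\qquad F:=Uz+\tfrac12z^2+\lambda z_x+z_{xxx}.$$
The convection does not appear in the energy identity, so $\|z\|_{X_1}\le CM$.

By Lemma 1(b) and density, we may assume $z(0)\in H_0^2$. Since $(U+z)z_x\in L^2(Q_1)$, linear regularity gives $z\in L^2(0,1;H^4)\cap H^1(0,1;L^2)$. This justifies the computations below. Set
$$Z_2:=\iint_{Q_1}z^2,\qquad Z_4:=\iint_{Q_1}z^4.$$

*Step 1: a quartic bound.* Put $b:=L(1+U)^{-1/3}$. By scaling, choose $\psi\in C_c^\infty(0,b)$ with $\psi\ge0$, $\int\psi=1$, and $\|\psi'\|\le Cb^{-3/2}$. We have $|z|\le b^{3/2}\|z_{xx}\|$ on $(0,b)$ and $\int\psi z^2\ge0$. Therefore
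$$\int\psi F\ge-C\big(Ub^{3/2}+1+b^{-3/2}\big)\|z_{xx}\|\ge-C\sqrt{1+U}\,\|z_{xx}\|.\tag{21}$$

Let $h$ and $\tilde f$ be the $x$-primitives of $z$ and $f$ normalized by $\int\psi h=\int\psi\tilde f=0$. Then
$$|h|\le\sqrt L\,\|z\|,\qquad|\tilde f|\le\sqrt L\,\|f\|,\qquad h_t=-F+\int\psi F+\tilde f.$$
Using $(hz)_{xx}=3zz_x+hz_{xx}$ and integrating by parts, we find
$$\tfrac12\int h_tz^2=-\tfrac U2\int z^3-\tfrac14\int z^4+\int zz_xz_{xx}+\tfrac12\|z\|^2\int\psi F+\tfrac12\int\tilde fz^2,$$
$$\int hzz_t=\tfrac U2\int z^3+\tfrac13\int z^4-\int(3zz_x+hz_{xx}+\lambda hz)z_{xx}+\int hzf.$$
In the sum, the terms $\pm\frac U2\int z^3$ cancel. By (20) and (21),
$$\frac d{dt}\int\frac{hz^2}2\ge\frac1{12}\int z^4-C\sqrt{1+U}\,\|z\|^2\|z_{xx}\|-C\|z\|\,\|z_{xx}\|^2-C\|z\|^2\|f\|.$$
Since $|\int hz^2|\le CM^3$, integration over $[0,1]$ gives
$$Z_4\le C\sqrt{1+U}\,M^3,\qquad Z_2\le\sqrt{LZ_4}\le C(1+U)^{1/4}M^{3/2}.\tag{22}$$

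*Step 2: a weighted bound.* Let $U\ge1$ and test the equation with $(L-x)z$. The convection contributes $\int(\frac U2z^2+\frac13z^3)$. After integration in time, all other terms are bounded by $CM^2$. Thus
$$UZ_2\le CM^2+\sqrt{Z_2Z_4}\le CM^2+\tfrac U2Z_2+\tfrac1{2U}Z_4,$$
and so
$$Z_2\le CM^2\big(U^{-1}+MU^{-3/2}\big).\tag{23}$$
Use (23) if $M\le U^{7/6}$, and (22) otherwise. In both cases $Z_2\le CU^{-1/3}M^2$.

*Step 3: conclusion.* There is $s\in[0,1]$ with $\|z(s)\|^2\le Z_2$. By (3), $\|z(1)\|\le e^\omega(\sqrt{Z_2}+\|f\|_{Q_1})$. Now (22) gives (5), and Step 2 gives (6). ∎

### A.4 Proof of Lemma 3

(a) With clamped conditions, $\mathcal A\pm U\partial_x$ are mutually adjoint sectorial operators with compact resolvent. Let $\mathcal E$ be the span of the generalized eigenfunctions of $\mathcal A-U\partial_x$ whose eigenvalues have real part at most $\nu$. This space is finite dimensional and has a real basis. For $\phi\in\mathcal E$, solutions of $\Sigma_U$ satisfy
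$$\frac d{dt}\int w\phi=-\int w\,(\mathcal A\phi-U\phi')-a_1\phi'''(0)+a_2\phi'''(L)+a_3\phi''(0).$$
These moments form a closed finite-dimensional control system.

By Lemma 8 and Assumption 1, no eigenfunction makes the coefficients of all available inputs vanish. The Hautus test shows that the system is controllable. Hence its state can be driven to zero at time $1$ by an input in $C_c^\infty(0,1)$ depending linearly on the initial moments. This defines $K$.

We then have $w(1)\in\mathcal E^\perp$ and $\|w\|_{X_1}\le C\|z\|$. On the invariant subspace $\mathcal E^\perp$, the spectrum of $\mathcal A+U\partial_x$ has real part greater than $\nu$. The analytic semigroup is therefore bounded there by $Ce^{-\nu t}$, which proves (a).

(b) Apply (a) with $U=0$ and $\nu=\gamma+1$. Choose an integer $\tau\ge1$ with $Ce^{-\nu\tau}\le\frac\varepsilon2e^{-\gamma\tau}$. By (4), the nonlinear correction is $O(\|z\|^2)$. It is at most $\frac\varepsilon2e^{-\gamma\tau}\|z\|$ when $r$ is small. ∎

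### A.5 Proof of Lemma 4

Put $\nu:=2\gamma+1$. Fix $U_*\ge1$ such that the factor $CU_*^{-1/6}$ in (6) is at most $e^{-\nu-\omega}$. In the first two steps, $f=0$.

*Step 1: uniform local steering.* Given $U\in[0,U_*]$, take $K$ from Lemma 3(a), and an integer $\tau\ge1$ such that $\|w(\tau)\|\le\frac14\|z\|$. For $|U'-U|\le1$ and $\|z\|\le1$, apply the input $U'\mathbf e+Kz$ to $\Sigma$ from the state $U'+z$.

With $v:=u-U'$, the clamped function $v-w$ solves the equation of Lemma 1(c) with $g=0$ and $F=-(U'-U)v-v^2/2$. Parts (a) and (c) of that lemma give
$$\|v(\tau)\|\le\tfrac14\|z\|+C\big(|U'-U|+\|z\|\big)\|z\|.$$
This is at most $\frac12\|z\|$ when $|U'-U|$ and $\|z\|$ are small, so the step can be repeated.

By compactness of $[0,U_*]$, there is $r_*>0$ with the following property. For every $U'\in[0,U_*]$, any state within distance $r_*$ of $U'$ can be steered arbitrarily close to $U'$, in integer time, by an input that starts and ends at $U'\mathbf e$.

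*Step 2: a reference trajectory.* Take a grid $U_*=U_0>U_1>\dots>U_p=0$. If the input moves linearly from $U_i\mathbf e$ to $U_{i+1}\mathbf e$ in unit time, Lemma 1(a) gives
$$\|u(1)-U_{i+1}\|\le C\big(\|u(0)-U_i\|+U_i-U_{i+1}\big),$$
with $C$ independent of the grid. For a fine grid, we can therefore alternate such ramps with Step 1. This steers the constant state $U_*$ arbitrarily close to zero, with an input ending at zero.

From there, we repeat the input of Lemma 3(b), taken with rate $\nu$ and $\varepsilon=1$. We obtain a solution $\bar u$ on $[0,\infty)$, with input $\bar a$, such that $\bar u(0)=U_*$ and $\bar a(0)=U_*\mathbf e$. Along an unbounded set of integers $s$,
$$\bar a(s)=0,\qquad\|\bar u(s)\|\le Ce^{-\nu s}.\tag{24}$$
By Lemma 1(a), the $X_\tau$ norms of the repeated pieces decay geometrically. Hence $\int_0^\infty\|\bar u_x\|_{L^\infty}dt<\infty$.

*Step 3: the reset.* For $s$ as in (24), put $\Theta:=2s+1$. The input $a^\star$ rises linearly from $0$ to $U_*\mathbf e$ in unit time, stays there for a duration $s$, and then follows $\bar a|_{[0,s]}$.

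For any initial condition and any $f$, Lemma 1(a) and $s$ applications of (6) give
$$\|u(s+1)-U_*\|\le Ce^{-(\nu+\omega)s}(1+\|u(0)\|)+C\|f\|_{Q_\Theta}.$$
By Lemma 1(b), the last phase multiplies the distance to $\bar u$ by at most $Ce^{\omega s}$. With (24), this yields
$$\|u(\Theta)\|\le Ce^{-\nu s}(1+\|u(0)\|)+C_s\|f\|_{Q_\Theta},$$
where $C$ is independent of $s$. Since $e^{-\nu s}=e^{\gamma-s}e^{-\gamma\Theta}$, every sufficiently large such $s$ gives (7). ∎

### A.6 Proof of Lemma 5

Suppose that, for each $k$, some $(u^k,f^k,G_k)$ violates (8) with $C=k$. Put $\rho_k:=\|u^k(0)\|$. By (3), $\rho_k>0$ for large $k$, and
$$\|u^k(T)\|>\eta\rho_k,\qquad\|u^k\|_{G_k}+\|f^k\|_{Q_T}=o(\rho_k).$$
Since $T\ge1$, (3) and (5) give $\eta\rho_k\le C\rho_k^{3/4}+o(\rho_k)$. Hence $(\rho_k)$ is bounded, and we may assume $\rho_k\to\beta\ge0$.

The functions $v^k:=u^k/\rho_k$ solve
$$v^k_t+\mathcal Av^k+\rho_kv^kv^k_x=f^k/\rho_k.$$
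They are bounded in $X_T$, with time derivatives bounded in $L^2(0,T;H^{-2})$. By the Aubin–Lions lemma, a subsequence converges in $L^2(Q_T)$ to a clamped solution $v$ of $v_t+\mathcal Av+\beta vv_x=0$.

We may also assume that $\mathbf 1_{G_k}\to g$ weakly-$*$ in $L^\infty(Q_T)$. Then $g\ge0$ and $\iint g\ge m$. Since $(v^k)^2\to v^2$ in $L^1(Q_T)$,
$$\iint gv^2=\lim_k\|v^k\|_{G_k}^2=0.$$
Thus $v$ vanishes on a set of positive measure, and $v\equiv0$ by Lemma 7.

There are therefore times $s_k\in[0,T]$ with $\|v^k(s_k)\|\to0$. By (3), $\|v^k(T)\|\to0$, which contradicts $\|v^k(T)\|>\eta$.

For the linear equation, the same argument applies with the convection omitted, and no bound on $\rho_k$ is needed. ∎

### A.7 Proof of Lemma 6

(a) Suppose that two unperturbed solutions with zero input, with coefficients $\lambda$ and $\tilde\lambda$, agree almost everywhere on $G$. By Lemma 7 they agree on $Q_T$, and by continuity also at times $0$ and $T$. Subtracting the equations gives $(\lambda-\tilde\lambda)u_{xx}=0$. Since $u$ is clamped, either $\lambda=\tilde\lambda$ or $u\equiv0$.

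(b) Let $C_1$ be the constant of Lemma 5 for $\eta_1:=\eta/4$, and put $\alpha:=\eta_1/C_1$. The quadratic functional is strictly convex and coercive, so $\hat z$ exists, is unique, and is linear in $y$. Write
$$\rho:=\|u(0)\|,\quad d:=\|f\|_{Q_T}+\|n\|_G,\quad w:=S(\cdot)u(0),\quad J:=\|y-w\|_G.$$
Comparing $\hat z$ with the competitor $u(0)$ gives
$$\|\hat z\|\le\rho+J/\alpha,\qquad\|S(\cdot)(\hat z-u(0))\|_G\le2J+\alpha\rho.$$
The linear case of Lemma 5 then yields
$$\|\hat u-w(T)\|\le\eta_1(2\rho+J/\alpha)+C_1(2J+\alpha\rho)=3\eta_1\rho+3C_1J.$$
For $\rho,d\le1$, (4) gives $J+\|u(T)-w(T)\|\le C(\rho^2+d)$. Hence there is $r_1\in(0,1]$ such that (9) holds whenever $\rho\le r_1$ and $d\le1$.

In the remaining cases, we use $\|y\|_G\le\sigma$. The competitor $0$ gives $\|\hat z\|\le\sigma/\alpha$, and we also have $\|u\|_G\le\sigma+\|n\|_G$. By the nonlinear case of Lemma 5,
$$\|\hat u-u(T)\|\le\|\hat u\|+\|u(T)\|\le\big(e^{\omega T}/\alpha+C_1\big)\sigma+\eta_1\rho+C_1d.$$
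Choose $\sigma$ so that the first term on the right is at most $\eta r_1/2$. This term is then at most $\eta\rho/2$ if $\rho\ge r_1$, and at most $\eta d$ if $d\ge1$. In either case (9) follows. ∎
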